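\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\hC}{\hat{\mathcal{C}}}
\newcommand{\TM}{\mathfrak{M}}

\begin{document}
\title{Positivity of the Secure Computing Capacity Is Undecidable at Every Security Level above One}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In secure network function computation, a sink node must compute a target function of independent source messages, while a wiretapper who reads at most $r$ edges must learn nothing about a security function. In this paper, we ask when this can be done at a positive rate. For $r=1$, we give a necessary and sufficient condition that applies to every network and every pair of functions. For each $r\geq2$, we prove that the question is undecidable. This holds on one fixed network with $36$ nodes, for Boolean target functions, and for a linear security function with a fixed coefficient matrix. Only the target function and the finite field vary. From a Turing machine we construct an instance whose capacity without a wiretapper is $1$, and whose secure computing capacity is $1$ if the machine accepts and $0$ otherwise. Hence the secure computing capacity cannot be approximated within any factor, and every computable upper bound on it is at least the non-secure capacity on some instance where secure computation is impossible. Positivity remains undecidable when a vanishing error probability and a vanishing leakage rate are allowed.
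\end{abstract}

\section{Introduction}

Network coding \cite{ACLY} lets the nodes of a network process the symbols that they relay. In network function computation, this freedom is used to deliver a function of several source messages to a sink node \cite{AFKZ,GYYL}. When some edges may be wiretapped, as in secure network coding \cite{CY}, certain information must also be kept secret.

Guang, Bai and Yeung \cite{GBY} combined the two requirements. In their model, the sink node computes a target function $f$ with zero error, and the symbols on any $r$ edges are independent of a security function $\zeta$. The best rate is the secure computing capacity. Zhou and Fu \cite{ZF} took up the problem of characterizing this capacity for arbitrary $f$ and $\zeta$, and of finding the security levels $r$ that allow a positive rate. We show that no algorithmic characterization exists once $r\geq2$. One cannot even separate the instances in which security costs nothing from those in which it is impossible.

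\subsection{Related Works}

For the algebraic sum, bounds on the secure computing capacity were obtained in \cite{GBY,XGL} when all messages are protected and in \cite{BGY} when the sum is protected. Xu, Chen and Ge \cite{XCG} treated vector-linear $f$ and $\zeta$. The cut-set bound of \cite{ZF} covers arbitrary functions. It is expressed through the maximal common function of $\zeta$ and the part of $f$ that must cross a cut. Feasibility of secure computation has also been studied for correlated sources with public discussion \cite{TNG}.

On the negative side, variants of secure network coding are NP-hard \cite{CHK} or as hard as multiple-unicast network coding \cite{HHLK}. Li \cite{Li23} proved that the solvability of network coding is undecidable. Membership in the entropy region \cite{KY} and in its closure \cite{Ya} is undecidable as well. These undecidability results concern exact thresholds, and the number of nodes or random variables grows with the instance. Whether a network coding problem admits \emph{some} positive rate is only a question of connectivity. Capacities have also been shown to be uncomputable in other models, including channels with memory \cite{EP}, Gaussian networks \cite{Gauss} and quantum channels \cite{Xiao}. To the best of our knowledge, it was not known whether positivity of the secure computing capacity is decidable.

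Our proof uses several known ideas. Encoding a computation in a locally checkable array goes back to the domino problem \cite{Berger}, and testing a large table with two separated players goes back to multi-prover proofs \cite{BFL}. Li \cite{Li22} built a grid from two independent families of random variables in order to encode periodic tilings. We also use the rectangle property of transcripts \cite{Kush}, secret sharing \cite{Shamir}, and the routing of keys around a wiretapped edge \cite{Jain}. The absorption of a rare event into an exact distribution is similar in spirit to exact source simulation \cite{YT}.

\subsection{Contributions and Organization of the Paper}

First, we characterize positivity at security level one, for all networks and all functions (Theorem~\ref{thm:one}). The condition can be checked in time polynomial in the size of the network and the function tables.

Second, we prove our main result (Theorem~\ref{thm:main}). For each $r\geq2$, we fix a network and the coefficient matrix of a linear security function. We then turn a Turing machine into a Boolean target function over a finite field, so that the secure computing capacity is $1$ if the machine accepts and $0$ otherwise. Since all positive rates must be excluded, the converse cannot use edge capacities, and we derive all the structure from secrecy and decodability. The code construction has the opposite difficulty. It must attain rate $1$, with zero error and perfect secrecy, however long the machine runs.

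Finally, we show that computable upper bounds, computable lower bounds and computable bounds on the code length all fail on this one network (Corollaries~\ref{cor:bounds} and \ref{cor:length}). Our target functions are nonlinear, and the field grows with the machine.

Section~\ref{sec:pre} gives the definitions. Section~\ref{sec:one} treats security level one. Section~\ref{sec:model} builds the secure model and states the main theorem with its consequences. Section~\ref{sec:conv} proves the converse, Section~\ref{sec:code} constructs the codes, and Section~\ref{sec:end} concludes.

\section{Preliminaries}\label{sec:pre}

\subsection{Secure Network Function Computation Model}

We use the model of \cite{GBY,ZF}. A network $\cN$ is a finite directed acyclic graph with edge set $\mathcal{E}$, possibly with parallel edges. It has a set $S$ of source nodes without input edges, and a sink node $\rho$ that is reachable from every node. For an edge $e$, let $D_e$ be the set of sources from which $e$ is reachable. Let $I_e\subseteq D_e$ be the set of sources all of whose paths to $\rho$ contain $e$.

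Source $\sigma_i$ generates independent copies of a message $M_i$ that is uniform on a finite set $\mathcal{A}_i$. Different sources are independent. Each edge carries one symbol of a finite alphabet $\mathcal{B}$ per use, where $|\mathcal{B}|\geq2$. The target function $f$ and the security function $\zeta$ are defined on $\prod_i\mathcal{A}_i$ and act on blocks of messages coordinatewise. Algorithms receive them as tables. The wiretap collection $\cW_r$ consists of all sets of at most $r$ edges, and $r$ is the security level.

\subsection{Function-Computing Secure Network Code}

In an $(\ell,n)$ code, $\sigma_i$ holds a block $\mathbf{M}_i$ of $\ell\geq1$ messages and a key that is uniform on a finite set. All blocks and keys are independent. Edge $e$ carries $Y_e\in\mathcal{B}^n$. This is a function of the block and key at its tail if the tail is a source, and of the symbols entering its tail otherwise. The code is \emph{admissible} if $\rho$ always recovers $f(\mathbf{M}_S)$ and
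\[
I(Y_W;\zeta(\mathbf{M}_S))=0\qquad\text{for all }W\in\cW_r .
\]
The secure computing capacity $\hC(\cN,f,\cW_r,\zeta)$ is the supremum of $\ell/n$ over admissible codes. It is $0$ if there are none.

Our converse covers a wider class of codes. We call a code \emph{$\varepsilon$-admissible} if its error probability is at most $\varepsilon$ and $I(Y_W;\zeta(\mathbf{M}_S))\leq\varepsilon\ell$ bits for all $W\in\cW_r$. Here the independent keys may have arbitrary distributions on finite sets. The \emph{relaxed capacity} is the limit, as $\varepsilon\downarrow0$, of the supremum of the rates of such codes.

Two distributions are \emph{$\delta$-close} if their total variation distance is at most $\delta$. Let $Z$ be uniform on a finite set, and let $\eta(v)$ be the distance from uniform of the law of $Z$ given $V=v$. We say that $Z$ is \emph{$\delta$-hidden} from $V$ if $\E\,\eta(V)\leq\delta$. Equivalently, the law of $(Z,V)$ is $\delta$-close to the product of its marginals.

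\subsection{Turing Machines and Arrays}

A Turing machine starts on a blank two-way tape, and it accepts, rejects or runs forever. Acceptance is complete for the recursively enumerable (r.e.) sets. Moreover, no decidable set contains all accepting machines and no rejecting machine \cite{Rogers}.

Let $\Gamma$ be a finite alphabet with a letter $\#$, and let $F:\Gamma^2\to\Gamma$ and $h:\Gamma\to\{-1,0,1\}$. Elements $c=(c[1],c[2])$ of $\Gamma^2$ are called \emph{tiles}. Put $\gamma(-1,j)=\gamma(i,-1)=\#$, and for $i,j\geq0$ define
\[
\bar\gamma(i,j)=\bigl(\gamma(i-1,j),\gamma(i,j-1)\bigr),\qquad \gamma(i,j)=F(\bar\gamma(i,j)).
\]
We call $Z$ \emph{geometric} if $\Pr(Z=k)=2^{-k-1}$ for $k\geq0$. The \emph{value} of the array is
\[
\mathrm{val}=\E\,h(\gamma(Z_1,Z_2)),
\]
where $Z_1,Z_2$ are independent and geometric. The next lemma is a standard simulation.

\begin{lemma}\label{lem:array}
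From a machine $\TM$ one can compute $\Gamma,F,h$ and a subset $\Gamma_0\subseteq\Gamma$, with $|\Gamma|$ a power of two, such that:
\begin{itemize}
\item $\mathrm{val}$ is positive if $\TM$ accepts, negative if $\TM$ rejects, and zero otherwise;
\item $\gamma(i,j)\in\Gamma_0$ if and only if $i=j$.
\end{itemize}
\end{lemma}

\begin{proof}
The content of a tape square consists of its symbol, the state if the head is there, and a permanent mark on square $0$ only. A halting configuration is repeated forever. Let $\Delta$ be the set of contents, and let $\Gamma=\{\#\}\cup\Delta\cup\Delta^2$, padded with unused letters.

Let $F(\#,\#)$ be the initial content of square $0$. Next to a content, $\#$ is read as an empty square, and next to a pair it is read as two empty squares. On two contents, $F$ returns their ordered pair. On two pairs $(x_1,x_2),(x_2,x_3)$, it returns the next content of a square that holds $x_2$ between $x_1$ and $x_3$. Its other values are arbitrary.

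By induction on $t$, the letter $\gamma(t+k,t-k)$ is the content of square $k$ at time $t$, and $\gamma(t+k+1,t-k)$ is the pair of contents of squares $k$ and $k+1$ at time $t$. Let $h$ be $1$ on contents with the accepting state, $-1$ on contents with the rejecting state, and $0$ elsewhere. Let $\Gamma_0$ be the set of marked contents.
\end{proof}

\section{Positivity of the Secure Computing Capacity at Security Level One}\label{sec:one}

We call an edge $e$ \emph{isolating} if $D_e=I_e$. For $I\subseteq S$, let $[m_I]$ denote the function $m_{S\setminus I}\mapsto f(m_I,m_{S\setminus I})$. As in \cite{AFKZ}, two values of $m_I$ are \emph{equivalent} if they give the same function.

\begin{theorem}\label{thm:one}
For any network $\cN$ and any functions $f$ and $\zeta$, we have $\hC(\cN,f,\cW_1,\zeta)>0$ if and only if $\zeta(M_S)$ is independent of $[M_{I_e}]$ for every isolating edge $e$. In that case there is an admissible $(1,n)$ code with $n=\lceil(|\mathcal{E}|+1)\sum_i\log_{|\mathcal{B}|}|\mathcal{A}_i|\rceil$.
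\end{theorem}

\begin{proof}
Consider an admissible code and an isolating edge $e$, and put $I=I_e$. Then $Y_e$ depends only on the messages and keys in $I$. The output of $\rho$ depends only on $Y_e$ and the messages and keys outside $I$. Thus two blocks $\mathbf{m}_I$ that can produce the same $Y_e$ are equivalent in every coordinate. Hence $Y_e$ determines $[M_I]$ in the first coordinate, and the security condition gives the required independence.

Conversely, assume the condition. Identify $\prod_i\mathcal{A}_i$ with the group $G=\prod_i\mathbb{Z}_{|\mathcal{A}_i|}$, and regard each $m_I$ as an element of $G$ that vanishes outside $I$. Choose one output edge at each node other than $\rho$. The resulting paths from the sources form a tree directed towards $\rho$. Let $S_e$ be the set of sources whose tree path contains $e$. If $e$ is isolating, then $S_e=I_e$.

For each tree edge $e$ that is not isolating, choose a source in $D_e\setminus I_e$ and let it generate a fresh uniform key $k_e\in G$. This key is forwarded uncoded along a path to the tail of $e$, and along a path to $\rho$ that avoids $e$. By acyclicity, the first path also avoids $e$. If $e'$ is an isolating edge after $e$ on the tree, the chosen source lies in $D_{e'}=I_{e'}$. So the second path visits the tail of $e'$.

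In addition to such keys, each tree edge carries one element of $G$. A source starts from its message, and any other node starts from the sum of the elements on its incoming tree edges. Let $e$ be the outgoing tree edge of the node.
\begin{itemize}
\item If $e$ is not isolating, the node adds $k_e$ and sends the result.
\item If $e$ is isolating, the node subtracts all keys present in the sum. It sends a fixed representative of the equivalence class of the result.
\end{itemize}
Equivalence is preserved under disjoint unions of source sets, as one sees by replacing one part at a time. By induction, the element on $e$, with its keys removed, is equivalent to $m_{S_e}$. The sink knows all keys and therefore computes $f$.

An edge outside the tree carries only keys. An isolating tree edge carries keys and a function of $[M_{I_e}]$. On any other tree edge $e$, the only element that depends on the messages is masked by $k_e$, which is not forwarded on $e$. So the code is secure. Each edge carries at most $|\mathcal{E}|+1$ elements of $G$.
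\end{proof}

\begin{example}
Join each of two binary sources to $\rho$ by one edge, and let $f=m_1+m_2$ over $\F_2$ and $r=1$. The capacity is positive exactly when $\zeta$ is independent of $M_1$ and of $M_2$. Thus it is positive for $\zeta=m_1+m_2$, as noted in \cite{BGY}, and zero for $\zeta=m_1m_2$. In the second case, $\zeta$ has no nonconstant common function with $m_1$, $m_2$ or $f$. So the common functions used in \cite{ZF} do not detect the obstruction.
\end{example}

\section{Undecidability at Higher Security Levels}\label{sec:model}

From now on, we fix $r\geq2$, a machine $\TM$, and the array of Lemma~\ref{lem:array}. We first define a game that can be won with probability at least $1/2$ only if $\TM$ accepts. We then build a network in which every secure code has to play this game.

\subsection{A Game with Two Dealers and Two Players}

A \emph{move} is a pair $t=(a,b)\in\F_2^2$. It is a \emph{stay} if $a=0$, a \emph{step} if $t=(1,1)$, and a \emph{reset} if $t=(1,0)$. For an integer $z\geq0$, let $t\circ z$ be $z$, $z+1$ or $0$ in these three cases.

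Given moves $t_1,t_2$, a pair of tiles $(c,c')$ is \emph{consistent} if the following hold:
\begin{itemize}
\item if both moves are stays, then $c'=c$;
\item if $t_i$ is a step and the other move is a stay, then $c'[i]=F(c)$;
\item if $t_i$ is a reset and the other move is a stay, then $c'[i]=\#$.
\end{itemize}
Given also a coin $\xi\in\{0,\dots,127\}$, the pair \emph{wins} if it is consistent and $\xi<64+h(F(c))$.

\begin{definition}
A \emph{$\delta$-strategy} consists of finite-valued random triples $(t_i,L_i,R_i)$ for $i=1,2$, a finite-valued random variable $\Omega$, and tiles
\[
c=\alpha(L_1,L_2,\Omega),\qquad c'=\alpha'(R_1,R_2,\Omega).
\]
The two triples and $\Omega$ are mutually independent. Each move $t_i=(a_i,b_i)$ is uniform, $t_i$ is $\delta$-hidden from $L_i$, and $a_i$ is $\delta$-hidden from $R_i$. The winning probability is taken with an independent uniform coin.
\end{definition}

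Thus dealer $i$ sees $t_i$, sends $L_i$ to the first player and sends $R_i$ to the second. No bound is placed on the sizes of these messages.

The \emph{ideal play} uses infinite alphabets. Let $L_i$ be geometric and independent of $t_i$, let $R_i=t_i\circ L_i$, and let both players apply $\bar\gamma$. Given either value of $a_i$, the variable $R_i$ is geometric, so it is independent of $a_i$. The tiles are always consistent, and they win with probability
\begin{equation}\label{eq:ideal}
\theta=\frac12+\frac{\mathrm{val}}{128}.
\end{equation}

\begin{lemma}\label{lem:game}
For every integer $\lambda\geq1$, a $\delta$-strategy wins with probability at most
\[
\frac12+\frac{\mathrm{val}+2^{2-\lambda}+416\lambda\delta}{128}.
\]
If $\mathrm{val}\leq0$, every $0$-strategy wins with probability strictly less than $1/2$.
\end{lemma}

\begin{proof}
Fix a best value of $\Omega$ and omit it. Let $\nu$ be the probability that $(c,c')$ is inconsistent. Since $64+h\geq63$,
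\begin{equation}\label{eq:win}
128\Pr(\text{win})\leq64+\E\,h(F(c))-63\nu .
\end{equation}

We construct two independent random walks, one for each dealer $i$. Draw $z_{i,0}$ from the law of $L_i$. For $k=1,\dots,\lambda$, do the following.
\begin{enumerate}
\item Let $\tau_{i,k}$ be a step or a reset with equal probability, independently of the past.
\item Draw $z'_{i,k}$ from the law of $R_i$ given $L_i=z_{i,k-1}$ and $t_i=\tau_{i,k}$.
\item Draw $z_{i,k}$ from the law of $L_i$ given $R_i=z'_{i,k}$ and $a_i=0$.
\end{enumerate}
Laws conditioned on null events are chosen arbitrarily.

Conditioning on a value of $t_i$ moves the law of $L_i$ by at most $4\delta$, and conditioning on $a_i=0$ moves it by at most $2\delta$. The two conditional laws of $R_i$ given $a_i$ are $2\delta$-close. Each round therefore adds an error of at most $8\delta$. By induction, up to distance $8\lambda\delta$,
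\begin{itemize}
\item $(\tau_{i,k},z_{i,k-1},z'_{i,k})$ has the law of $(t_i,L_i,R_i)$ given $a_i=1$;
\item $(z_{i,k},z'_{i,k})$ has the law of $(L_i,R_i)$ given $a_i=0$;
\item $z_{i,k}$ has the law of $L_i$.
\end{itemize}

Put $C(k,l)=\alpha(z_{1,k},z_{2,l})$ and $C'(k,l)=\alpha'(z'_{1,k},z'_{2,l})$. Call a cell $(k,l)$ with $1\leq k,l\leq\lambda$ \emph{good} if
\begin{align*}
(C(k,l),C'(k,l))&\text{ is consistent for the moves (stay, stay)},\\
(C(k-1,l),C'(k,l))&\text{ is consistent for the moves }(\tau_{1,k},\text{stay}),\\
(C(k,l-1),C'(k,l))&\text{ is consistent for the moves }(\text{stay},\tau_{2,l}).
\end{align*}
The probabilities of inconsistency given $(a_1,a_2)=(0,0)$, $(1,0)$ and $(0,1)$ add up to $4\nu$. So each cell is bad with probability at most $4\nu+48\lambda\delta$. At a good cell, the first entry of $C(k,l)$ is $F(C(k-1,l))$ if $\tau_{1,k}$ is a step, and $\#$ if it is a reset. The second entry is determined in the same way by $\tau_{2,l}$ and $C(k,l-1)$.

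Let $\omega_i$ be the number of consecutive steps at the end of $\tau_{i,1},\dots,\tau_{i,\lambda}$. Suppose that $\omega_1,\omega_2<\lambda$ and that all cells $(k,l)$ with $k\geq\lambda-\omega_1$ and $l\geq\lambda-\omega_2$ are good. On this rectangle, $C$ obeys the recursion that defines $\bar\gamma$. Hence
\begin{equation}\label{eq:true}
C(\lambda,\lambda)=\bar\gamma(\omega_1,\omega_2).
\end{equation}
The cell $(\lambda-i,\lambda-j)$ lies in the rectangle when $\omega_1\geq i$ and $\omega_2\geq j$. This event has probability $2^{-i-j}$. It involves only later moves, so it is independent of whether that cell is good. Thus \eqref{eq:true} holds, with $\omega_1,\omega_2<\lambda$, except with probability at most
\[
2^{1-\lambda}+\sum_{i,j\geq0}2^{-i-j}(4\nu+48\lambda\delta)=2^{1-\lambda}+16\nu+192\lambda\delta .
\]
We may write $\omega_i=\min\{Z_i,\lambda\}$ with $Z_1,Z_2$ independent and geometric. Also, the laws of $C(\lambda,\lambda)$ and $c$ are $16\lambda\delta$-close. As $|h|\leq1$, we obtain
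\[
\E\,h(F(c))\leq\mathrm{val}+32\nu+2^{2-\lambda}+416\lambda\delta .
\]
Together with \eqref{eq:win}, this gives
\begin{equation}\label{eq:final}
128\Pr(\text{win})\leq64+\mathrm{val}-31\nu+2^{2-\lambda}+416\lambda\delta ,
\end{equation}
which proves the first statement.

Now let $\delta=0$ and $\mathrm{val}\leq0$, and suppose that $\Pr(\text{win})\geq1/2$. Letting $\lambda\to\infty$ in \eqref{eq:final} gives $\nu=0$. So for every $\lambda$, all cells are good almost surely. By \eqref{eq:true}, Lemma~\ref{lem:array} and the independence of the walks, for $0\leq i,j<\lambda$,
\[
\sum_{z,\tilde z}\Pr(z_{1,\lambda}=z\mid\omega_1=i)\,\mathbf{1}[F(\alpha(z,\tilde z))\in\Gamma_0]\,\Pr(z_{2,\lambda}=\tilde z\mid\omega_2=j)=\mathbf{1}[i=j].
\]
The matrix on the left has rank at most the number of values of $L_1$, while the matrix on the right has rank $\lambda$. This is impossible for large $\lambda$.
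\end{proof}

\subsection{The Network and the Functions}

\emph{The network.} A \emph{link} is a bundle of parallel edges, and a \emph{wide} link has $r+1$ edges. The network $\cN_r$ has twelve relay nodes, connected as follows for $i=1,2$:
\begin{gather*}
H_i\to T_i\to U,\qquad U\to P\to J,\\
H_i\to T_i'\to U',\qquad U'\to P'\to J,\qquad J\to Q\to\rho .
\end{gather*}
The seven middle nodes $T_1,T_2,T_1',T_2',P,P',Q$ are called \emph{checkpoints}. In each triple, the first link is the \emph{entry} of the checkpoint and has $r-1$ edges. The second is its \emph{exit} and has one edge. There are also wide links from $H_1$ and $H_2$ to $J$, and from each of $H_1,H_2,U,U',P,P',J$ to $\rho$.

Twenty-one sources are each attached to one relay by a wide link, as listed below. Two further sources $\sigma_0,\sigma_0'$ are each joined to $\rho$ by one edge. In total there are $23$ sources and $36$ nodes.

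\emph{The messages.} Identify the set of tiles with a field $\K$ of order $|\Gamma|^2$. The set of \emph{reports} is the disjoint union
\[
\cR=\{0,1,*\}\cup\K^4 .
\]
Put $N=|\cR|\geq259$, $d=10rN$ and $q=2^d$. All source and edge alphabets are $\F_q$, which we identify additively with $\F_2^d$. The first few bits of each attached source are called \emph{active}, and they encode the following variables. Semicolons separate different sources.
\begin{center}
\begin{tabular}{c|l}
Relay & Active variables of its sources\\ \hline
$H_i$ & $a_i\in\F_2$;\quad $b_i\in\F_2$\\
$T_i$ & $g_{i1}\in\F_2$;\quad $g_{i2}\in\F_2$\\
$T_i'$ & $g_i'\in\F_2$\\
$U$, $U'$ & one source each, with no active bits\\
$P$ & $x\in\K$;\quad $p\in\K$\\
$P'$ & $x'\in\K$;\quad $p'\in\K$\\
$J$ & $u\in\F_2$;\quad $(\beta,\xi,\mu)\in\{0,1,2,3\}\times\{0,\dots,127\}\times\K^4$\\
$Q$ & $g_0\in\F_2$;\quad $w\in\F_2$;\quad $(y_k)_{k\in\cR\setminus\{*\}}\in\F_2^{N-1}$
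\end{tabular}
\end{center}
Apart from the $y_k$, there are $22+16\log_2|\Gamma|<N$ active bits. We write $t_i=(a_i,b_i)$ and $g_i=(g_{i1},g_{i2})$, and we call $g_i,g_i',g_0$ the \emph{tags}. Define one more bit $y_*$ by
\begin{equation}\label{eq:parity}
\sum_{k\in\cR}y_k=w .
\end{equation}

\emph{The security function.} The ten components of $\zeta$ are
\begin{equation}\label{eq:zeta}
a_i+g_{i1},\quad b_i+g_{i2},\quad a_i+g_i'\quad(i=1,2),\qquad u+g_0,\quad x,\quad x',\quad w ,
\end{equation}
where each letter here stands for the whole $\F_q$-valued message of its source. Thus $\zeta(m_S)=m_S\cdot\Upsilon$ for a fixed matrix $\Upsilon\in\{0,1\}^{23\times10}$ of full column rank.

\emph{The target function.} Define the \emph{hint} $\tilde u$ to be $u$ if $\beta\in\{0,1\}$, to be $u+1$ if $\beta=2$, and to be $*$ if $\beta=3$. A report in $\{0,1,*\}$ is \emph{valid} if it equals $\tilde u$. A report $k\in\K^4$ is called a \emph{claim}. It is \emph{valid} if
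\begin{equation}\label{eq:claim}
k-\mu=(c,\ c',\ p+cx,\ p'+c'x')
\end{equation}
for some pair of tiles $(c,c')$ that wins for $(t_1,t_2,\xi)$.

Let $\Phi\in\F_2^d$ list all active variables other than $w$ and the $y_k$, then the $N$ bits
\[
y_k\cdot\mathbf{1}[k\text{ is not valid}],\qquad k\in\cR,
\]
and then zeros. With $m_0,m_0'$ the messages of $\sigma_0,\sigma_0'$, the target function is the binary inner product
\[
f_\TM(m_S)=\langle m_0,\ m_0'+\Phi\rangle .
\]

The parts play the following roles. The wiretapper can read the entry and exit of any one checkpoint. To protect $w$, node $Q$ must withhold some $y_k$, so the judge $J$ must give it a valid report. The hint is correlated with $u$, so $J$ must often send a claim instead. A claim needs a share $p+cx$ from the player $P$, and $P$ can release only one such share without exposing $x$. The same holds for $P'$. Finally, the tags limit what the dealers $H_1,H_2$ can tell the players.

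\subsection{The Main Theorem and Its Consequences}

\begin{theorem}\label{thm:main}
Fix $r\geq2$. The network $\cN_r$ and the matrix $\Upsilon$ do not depend on $\TM$, while $q$ and $f_\TM:\F_q^{23}\to\{0,1\}$ are computable from $\TM$. With $\zeta(m_S)=m_S\cdot\Upsilon$ and $\mathcal{B}=\F_q$, the following hold.
\begin{enumerate}
\item Without a wiretapper, the capacity is $\hC(\cN_r,f_\TM,\cW_0,\zeta)=1$.
\item If $\TM$ accepts, then there is an admissible $(\ell,\ell)$ code at security level $r$ for all large $\ell$, and $\hC(\cN_r,f_\TM,\cW_r,\zeta)=1$.
\item If $\TM$ does not accept, then there is no $0$-admissible code at security level $r$, and $\hC(\cN_r,f_\TM,\cW_r,\zeta)=0$.
\item If $\TM$ rejects, then for some $\varepsilon>0$ there is no $\varepsilon$-admissible $(\ell,n)$ code at security level $r$, whatever $\ell$ and $n$ are.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of part 1)]
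There are fewer than $d$ active bits in all, so routing gives a $(1,1)$ code. Any two blocks of messages of $\sigma_0$ give different values of $f_\TM$ for a suitable block of $\sigma_0'$. The single edge of $\sigma_0$ must therefore distinguish them, which forces $n\geq\ell$.
\end{proof}

Parts 3) and 4) are proved in Section~\ref{sec:conv}, and part 2) in Section~\ref{sec:code}. In the corollaries below, $r$, $\cN_r$ and $\Upsilon$ are fixed. An \emph{instance} is a Boolean function $f$ on $\F_q^{23}$ with $q$ a power of two, and $\hC(f)$ is its secure computing capacity.

\begin{corollary}\label{cor:undec}
The set of instances with $\hC(f)>0$ is r.e.-complete. Neither for $\hC(f)$ nor for the relaxed capacity is there an algorithm that decides positivity, or that returns a rational approximation with error less than $1/2$ or within a finite factor.
\end{corollary}

\begin{proof}
Admissible codes can be enumerated, so the set is r.e. Parts 2) and 3) reduce acceptance to it. Both capacities of $f_\TM$ are at least $1$ if $\TM$ accepts and are $0$ if $\TM$ rejects. Any of the stated algorithms would thus separate accepting from rejecting machines.
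\end{proof}

\begin{corollary}\label{cor:bounds}
Let $\mathrm{UB}(f,k)$ and $\mathrm{LB}(f)$ be computable rational-valued functions such that $\mathrm{LB}(f)\leq\hC(f)\leq\mathrm{UB}(f,k)$ for all instances $f$ and all $k\geq1$. Then, among the instances of non-secure capacity $1$,
\begin{itemize}
\item some $f$ has $\hC(f)=0$ and $\inf_k\mathrm{UB}(f,k)\geq1$;
\item some $f$ has $\hC(f)=1$ and $\mathrm{LB}(f)\leq0$.
\end{itemize}
\end{corollary}

\begin{proof}
If the first statement failed, the non-accepting machines would be those with $\mathrm{UB}(f_\TM,k)<1$ for some $k$. They would then form an r.e. set. If the second failed, the test $\mathrm{LB}(f_\TM)>0$ would decide acceptance.
\end{proof}

The index $k$ allows for infinite hierarchies of bounds. For example, no effectively enumerable family of information inequalities can certify all instances of capacity zero.

\begin{corollary}\label{cor:length}
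There is no computable function $n_0(q)$ such that every instance with $\hC(f)=1$ has an admissible $(\ell,n)$ code with $n\leq n_0(q)$.
\end{corollary}

\begin{proof}
Such a code gives a $(1,n_0(q))$ code, by treating all but one message of each source as part of its key. The existence of a $0$-admissible $(1,n_0(q))$ code is decidable. Indeed, the relays and the sink have finitely many choices. The key of a source amounts to a distribution on a finite set of encoders, and zero error and independence are polynomial equations in these distributions. Solvability of such a system over the reals is decidable \cite{Tarski}. By parts 2) and 3), this would decide acceptance.
\end{proof}

\begin{remark}
The converse does not depend on the edge alphabet. With binary edges, the theorem holds with capacity $1/d$ in place of $1$ and with $(\ell,d\ell)$ codes.
\end{remark}

\section{Upper Bound on the Secure Computing Capacity}\label{sec:conv}

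Fix an $\varepsilon$-admissible $(\ell,n)$ code with $0\leq\varepsilon\leq1$, and put $\delta=\sqrt{7\varepsilon}$. We extract a strategy from this code. Constants in $O(\cdot)$ depend only on $N$.

For a checkpoint $A$, let $V_A$ denote the symbols on its entry and exit. These links contain $r$ edges in total. The $\ell$ values $\zeta_1,\dots,\zeta_\ell$ of the security function are independent, so
\[
\sum_{j=1}^{\ell}\sum_A I(\zeta_j;V_A)\leq\sum_A I(\zeta(\mathbf{M}_S);V_A)\leq7\varepsilon\ell .
\]
By Pinsker's inequality, some $\zeta_j$ is $\delta$-hidden from each of the seven $V_A$. In this section, the active variables, $m_0$, $m_0'$ and $\Phi$ refer to this coordinate $j$.

\begin{lemma}\label{lem:decode}
There is a function $\hat\Phi$ of the symbols that $\rho$ receives from the relays such that $\Pr(\hat\Phi\neq\Phi)\leq4\delta$.
\end{lemma}

\begin{proof}
Let $Y$ denote these symbols. The messages and keys of $\sigma_0,\sigma_0'$ are independent of $(Y,\Phi)$. Fix those of $\sigma_0'$ so that the $j$-th output of $\rho$ is wrong with probability at most $\varepsilon\leq\delta$. Let $\mathrm{err}(y,\phi)$ be the probability, given $Y=y$, that this output differs from $\langle m_0,m_0'+\phi\rangle$. Then $\E\,\mathrm{err}(Y,\Phi)\leq\delta$, and $\mathrm{err}(y,\phi)+\mathrm{err}(y,\phi')\geq1/2$ whenever $\phi\neq\phi'$. Let $\hat\Phi$ minimize $\mathrm{err}(Y,\cdot)$. It differs from $\Phi$ only if $\mathrm{err}(Y,\Phi)\geq1/4$, and Markov's inequality applies.
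\end{proof}

For a relay $A$, let $X_A$ consist of all messages and keys of its attached sources. Let $X_{-A}$ consist of those of all other sources.

\begin{lemma}\label{lem:rect}
For every checkpoint $A$, the variables $X_A$ and $X_{-A}$ are independent given $V_A$. If $A\notin\{P,P'\}$, then $\hat\Phi$ is a function of $(V_A,X_{-A})$. If $A\in\{P,P'\}$, then $V_Q$ is a function of $(V_A,X_{-A})$.
\end{lemma}

\begin{proof}
The entry symbols are a function of $X_{-A}$. The exit symbols are a function of $X_A$ and the entry symbols. So each event $\{V_A=v\}$ is the intersection of a condition on $X_A$ and a condition on $X_{-A}$, and conditioning on it preserves independence. The other statements hold because the only links leaving a checkpoint are its exit and, for $P$ and $P'$, the link to $\rho$.
\end{proof}

\begin{lemma}\label{lem:tags}
The variables $t_i$, $a_i$ and $u$ are $5\delta$-hidden from $V_{T_i}$, $V_{T_i'}$ and $V_Q$, respectively.
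\end{lemma}

\begin{proof}
Let $A$ be the checkpoint, $z$ the variable and $g$ the tag of $A$. By Lemma~\ref{lem:rect}, the estimate of $g$ in $\hat\Phi$ is independent of $g$ given $V_A$. So the most likely value $\tilde g(V_A)$ of $g$ is wrong with probability at most $4\delta$. By \eqref{eq:zeta}, $z+g$ is $\delta$-hidden from $V_A$. Hence the law of $(z+\tilde g(V_A),V_A)$ is $5\delta$-close to that of an independent uniform variable paired with $V_A$. Subtracting $\tilde g(V_A)$ proves the lemma.
\end{proof}

\begin{lemma}\label{lem:report}
There is a report $\kappa=\kappa(V_Q)$ that is valid with probability $1-O(\delta)$.
\end{lemma}

\begin{proof}
Condition on $V_Q=v$. Let $\eta(v)$ be the distance of $w$ from uniform, and let $\psi_k(v)$ be the error probability of the best guess of $y_k$. By \eqref{eq:parity}, the sum of these guesses is a guess of $w$. Therefore $\sum_k\psi_k(v)\geq1/2-\eta(v)$. Choose $\kappa(v)$ to maximize $\psi_k(v)$.

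The validity of $\kappa(v)$ and the value of $\hat\Phi$ depend only on $(v,X_{-Q})$. By Lemma~\ref{lem:rect}, they are jointly independent of $y_{\kappa(v)}$. When $\kappa(v)$ is invalid, $\Phi$ contains this bit. Hence
\[
\Pr(\hat\Phi\neq\Phi\mid v)\geq\Pr(\kappa\text{ invalid}\mid v)\cdot\frac{1-2\eta(v)}{2N}.
\]
So $\Pr(\kappa\text{ invalid}\mid v)\leq2N\Pr(\hat\Phi\neq\Phi\mid v)+2\eta(v)$. The mean of the right side is at most $(8N+2)\delta$.
\end{proof}

We say that a claim $\kappa$ \emph{names} the first two entries of $\kappa-\mu$.

\begin{lemma}\label{lem:tiles}
There are tiles $c=c(V_P)$ and $c'=c'(V_{P'})$ such that, with probability $1-O(\delta)$, either $\kappa$ is not a claim or it names $(c,c')$.
\end{lemma}

\begin{proof}
Condition on $V_P=v$. Let $\eta(v)$ be the distance of $x$ from uniform. For a tile $k$, let $\chi_k(v)$ be the success probability of the best guess of $p+kx$. Two different shares determine $x$, so for $k\neq k'$,
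\[
\chi_k(v)+\chi_{k'}(v)-1\leq\frac1{|\K|}+\eta(v)\leq\frac12+\eta(v).
\]
Choose $c(v)$ to maximize $\chi_k(v)$. Every other tile $k$ then has $\chi_k(v)\leq3/4+\eta(v)/2$.

Let $B$ be the event that $\kappa$ is a claim whose first named tile is not $c(V_P)$. By Lemma~\ref{lem:rect}, $(\kappa,\mu)$ is independent of $(x,p)$ given $v$. By \eqref{eq:claim}, a valid claim contains the correct share for the tile that it names. Thus
\[
\Pr(\kappa\text{ invalid}\mid v)\geq\Pr(B\mid v)\Bigl(\frac14-\frac{\eta(v)}2\Bigr).
\]
It follows that $\Pr(B)\leq4\Pr(\kappa\text{ invalid})+2\delta=O(\delta)$. The same argument applies to $P'$.
\end{proof}

\begin{proof}[Proof of parts 3) and 4) of Theorem~\ref{thm:main}]
Put $L_i=V_{T_i}$, $R_i=V_{T_i'}$ and $\Omega=(X_U,X_P,X_{U'},X_{P'})$. The triple $(t_i,L_i,R_i)$ depends only on $X_{H_i},X_{T_i},X_{T_i'}$. Moreover, $V_P$ is a function of $(L_1,L_2,\Omega)$, and $V_{P'}$ is a function of $(R_1,R_2,\Omega)$. By Lemma~\ref{lem:tags}, the tiles of Lemma~\ref{lem:tiles} form a $5\delta$-strategy. The variables $\beta$ and $\xi$ are independent of each other and of this strategy.

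Since $u$ is $5\delta$-hidden from $V_Q$, and the report $u+1$ is valid only when $\beta=2$,
\[
\Pr(\kappa=u)\leq\Pr(\kappa=u+1)+10\delta\leq\frac14+O(\delta).
\]
When $\beta\in\{0,1\}$, a valid report is either $u$ or a claim that names a winning pair. Lemmas~\ref{lem:report} and \ref{lem:tiles} therefore give
\[
\frac12=\Pr(\beta\in\{0,1\})\leq\frac14+\frac12\Pr\bigl((c,c')\text{ wins}\bigr)+O(\delta).
\]
So the strategy wins with probability at least $1/2-O(\delta)$.

If $\TM$ does not accept, then $\mathrm{val}\leq0$. For $\varepsilon=0$, we have a contradiction with the second statement of Lemma~\ref{lem:game}. This proves part 3).

If $\TM$ rejects, choose $\lambda$ with $\mathrm{val}+2^{2-\lambda}<0$. The first statement of Lemma~\ref{lem:game} is then contradicted for all sufficiently small $\varepsilon$, independently of $\ell$ and $n$. This proves part 4).
\end{proof}

\section{Secure Network Codes of Rate One}\label{sec:code}

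Assume that $\TM$ accepts, so that $1/2<\theta<1$ in \eqref{eq:ideal}. We run the ideal play in all $\ell$ coordinates. Its messages are unbounded and must be truncated, and the advantage $\theta-1/2$ may be extremely small. The key point is that, at a fixed cost per coordinate, truncation can be made much less likely than $2^{-\ell}$. Any positive advantage then absorbs it exactly.

\subsection{Two Lemmas on Random Selection}

\begin{lemma}\label{lem:thin}
Fix $1/2<\theta<1$, and let $\ell$ be large enough. Let $\Pi$ be a random subset of $\{1,\dots,\ell\}$ whose law is rational and invariant under permutations. Suppose that the law of $|\Pi|$ is $2\cdot4^{-\ell}$-close to $\mathrm{Bin}(\ell,\theta)$. Then there is a channel with rational probabilities that produces from $\Pi$ a subset $\Sigma\subseteq\Pi$, where $\Sigma$ is uniform over all subsets of $\{1,\dots,\ell\}$.
\end{lemma}

\begin{proof}
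Consider $\Pr(\mathrm{Bin}(\ell,1/2)\leq k)-\Pr(\mathrm{Bin}(\ell,\theta)\leq k)$ as a function of $k$. Its increments $\binom{\ell}{k}(2^{-\ell}-\theta^k(1-\theta)^{\ell-k})$ change sign once, from positive to negative. So its minimum over $0\leq k<\ell$ is
\[
\min\{2^{-\ell}-(1-\theta)^\ell,\ \theta^\ell-2^{-\ell}\},
\]
which exceeds $2\cdot4^{-\ell}$ for large $\ell$. Hence $\Pr(|\Pi|\leq k)\leq\Pr(\mathrm{Bin}(\ell,1/2)\leq k)$ for all $k$.

The quantile coupling now gives a rational channel that produces from $|\Pi|$ a number $k\leq|\Pi|$ with law $\mathrm{Bin}(\ell,1/2)$. Let $\Sigma$ be a uniform $k$-subset of $\Pi$. The law of $\Sigma$ is invariant under permutations and its size has law $\mathrm{Bin}(\ell,1/2)$. So $\Sigma$ is uniform.
\end{proof}

Relays have no keys of their own, so their randomness must cross an edge. The following form of the functional representation lemma \cite{EK} keeps it short.

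\begin{lemma}\label{lem:seed}
A channel from a finite set $\mathcal{X}$ to a finite set $\mathcal{Y}$ with rational probabilities can be realized as a function of its input and of an independent seed. The seed has a rational law and at most $|\mathcal{X}||\mathcal{Y}|$ values.
\end{lemma}

\begin{proof}
For each input, divide $[0,1)$ into intervals whose lengths are the output probabilities. The common refinement has at most $|\mathcal{X}||\mathcal{Y}|$ intervals. The seed is the interval that contains a uniform point.
\end{proof}

A source can sample such a seed from a finite uniform key and transmit only the seed.

\subsection{Code Construction}

A link of $k$ edges transports a bit string, its \emph{payload}, as $k$ strings that are uniform subject to having the payload as their sum. The \emph{sharing keys} needed for this are used nowhere else. Each attached source sends its active bits to its relay. One source of each relay also supplies the sharing keys, seed and pads of that relay. The sources $\sigma_0,\sigma_0'$ send their messages to $\rho$.

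Bold letters denote blocks of $\ell$ values. For a vector $\mathbf{z}$ of $\ell$ nonnegative integers, let $\mathrm{tr}(\mathbf{z})$ be $\mathbf{z}$ if its entries add up to at most $7\ell$, and the zero vector otherwise. This takes $\binom{8\ell}{\ell}\leq2^{8\ell}$ values. For each checkpoint $A$ with a tag, $\mathbf{k}_A$ is a fresh uniform pad of the same length as the block of tags.

\begin{enumerate}
\item Node $H_i$ generates $\mathbf{L}_i=\mathrm{tr}(\mathbf{Z}_i)$ and $\mathbf{R}_i=\mathrm{tr}(\mathbf{t}_i\circ\mathbf{Z}_i)$, where $\mathbf{Z}_i$ consists of fresh independent geometric variables. It sends $(\mathbf{L}_i,\mathbf{k}_{T_i})$ to $T_i$, $(\mathbf{R}_i,\mathbf{k}_{T_i'})$ to $T_i'$, and $\mathbf{t}_i$ to $J$. It sends $\mathbf{t}_i$ and both pads to $\rho$.

\item Node $T_i$ sends $(\mathbf{L}_i,\mathbf{g}_i+\mathbf{k}_{T_i})$ to $U$. Node $U$ passes $(\mathbf{L}_1,\mathbf{L}_2)$ to $P$ and the padded tags to $\rho$. The primed nodes do the same with $\mathbf{R}_i$ and $\mathbf{g}_i'$.

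\item For each coordinate $j$, node $P$ sends to $J$ the tile $c_j=\bar\gamma(L_{1,j},L_{2,j})$ and the share $p_j+c_jx_j$. It sends its active bits to $\rho$. Node $P'$ does the same with $c_j'=\bar\gamma(R_{1,j},R_{2,j})$.

\item Node $J$ finds the set $\Pi$ of coordinates in which $(c_j,c_j')$ wins, and draws $\Sigma\subseteq\Pi$ by Lemma~\ref{lem:thin}. It sets
\[
\kappa_j=\begin{cases}\mu_j+(c_j,\ c_j',\ p_j+c_jx_j,\ p_j'+c_j'x_j'),&j\in\Sigma\text{ and }\beta_j\in\{0,1\},\\ \tilde u_j,&\text{otherwise.}\end{cases}
\]
It sends $(\boldsymbol\kappa,\mathbf{k}_Q)$ to $Q$. It sends its active bits and $\mathbf{k}_Q$ to $\rho$.

\item Node $Q$ sends to $\rho$ the reports $\boldsymbol\kappa$, the string $\mathbf{g}_0+\mathbf{k}_Q$, and all bits $y_{k,j}$ with $k\neq\kappa_j$.
\end{enumerate}

We check that the two random operations can be carried out. In step 1), the output depends on $\mathbf{Z}_i$ only through the numbers $\min\{Z_{i,j},7\ell+1\}$. So this step is a rational channel from $2\ell$ bits to $16\ell$ bits, and Lemma~\ref{lem:seed} realizes it with a seed of $18\ell$ bits.

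In step 4), the law of $\Pi$ is rational and invariant under permutations. Truncation affects dealer $i$ only if $\sum_jZ_{i,j}>6\ell$. A geometric variable satisfies $\E(3/2)^Z=2$, so by Markov's inequality this has probability at most
\[
2^\ell(2/3)^{6\ell}\leq4^{-\ell}.
\]
Without truncation, the coordinates are independent copies of the ideal play. Thus Lemma~\ref{lem:thin} applies for large $\ell$, and its channel needs a seed of $2\ell$ bits.

\subsection{Rate, Computability and Security}

\begin{proof}[Proof of part 2) of Theorem~\ref{thm:main}]
\emph{Rate.} Each payload sent by a relay has at most $2N\ell$ bits. A relay has at most four outgoing links, so it needs at most $8rN\ell$ bits of sharing keys. It needs at most $21\ell$ bits for its seed and pads. A source has at most $N\ell$ active bits. Every payload therefore fits into $10rN\ell=d\ell$ bits, and we have an $(\ell,\ell)$ code.

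\emph{Computability.} Since $\Sigma\subseteq\Pi$, every $\kappa_j$ is valid. So the sink receives $y_{k,j}$ for every invalid $k$. It also obtains all other variables in $\Phi$, after removing the pads from the tags. Hence it computes $f_\TM$ with zero error.

\emph{Security.} Fix $W\in\cW_r$. The inactive bits of the attached sources are never used, and $\sigma_0,\sigma_0'$ are independent of everything else. It suffices to protect the active parts of \eqref{eq:zeta}.

Suppose that $W$ misses an edge of a link. Given the payload, the strings seen on that link are uniform and independent. For links leaving relays, this holds jointly given all messages, seeds and pads. The links leaving attached sources are wide, and for them it holds jointly given the sharing keys of the relays as well. We may therefore take the view of the wiretapper to be the payloads of the links contained in $W$. These links are entries or exits.

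We first show that $(\mathbf{x},\mathbf{x}',\mathbf{w})$ is independent of all entry and exit payloads, taken together with the five sums
\begin{equation}\label{eq:sums}
\mathbf{t}_i+\mathbf{g}_i,\quad\mathbf{a}_i+\mathbf{g}_i'\quad(i=1,2),\qquad\mathbf{u}+\mathbf{g}_0 .
\end{equation}
Condition on all seeds, pads and active variables except $\mathbf{p}$, $\mathbf{p}'$ and the $\mathbf{y}_k$. The tiles are then fixed, and the released shares are uniform because $\mathbf{p},\mathbf{p}'$ are. The reports depend on $\mathbf{x},\mathbf{x}'$ only through these shares. Given the shares, the $N-1$ bits released by $Q$ in each coordinate are uniform by \eqref{eq:parity}. So the conditional law of the payloads and the sums does not depend on $(\mathbf{x},\mathbf{x}',\mathbf{w})$. This triple is independent of the other conditioning variables, which proves the assertion.

It remains to show that the sums \eqref{eq:sums} are jointly independent of the view. Let $A$ be a checkpoint with a tag, and suppose that $W$ does not contain both its entry and its exit. Then the view contains at most one of the pad $\mathbf{k}_A$ and the padded tag. So the tag is independent of the view and all other active variables. The corresponding sum is thus uniform and independent of the view and the other sums.

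Suppose instead that $W$ contains the entry and exit of $A$. Then it contains nothing else. Apart from the tag and the pad, which are independent of the variables considered below, the view is as follows.
\begin{itemize}
\item For $A=T_i$, it is $\mathbf{L}_i$, which is independent of $\mathbf{t}_i$.
\item For $A=T_i'$, it is $\mathbf{R}_i$. This is a function of $\mathbf{t}_i\circ\mathbf{Z}_i$, which is independent of $\mathbf{a}_i$.
\item For $A=Q$, it is $\boldsymbol\kappa$ together with independent uniform bits. The set $\Sigma$ is uniform and independent of $(\mathbf{u},\boldsymbol\beta,\boldsymbol\mu)$, and each claim is masked by $\mu_j$. So, given $\mathbf{u}$, the $\kappa_j$ are independent. Each is a uniform claim, $u_j$, $u_j+1$ or $*$, with probability $1/4$ for each case. This law does not depend on $\mathbf{u}$.
\end{itemize}
In each case the remaining sum in \eqref{eq:sums} is independent of the view. Hence the code is admissible. By part 1), the capacity is exactly $1$.
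\end{proof}

\section{Conclusion}\label{sec:end}

In this paper, we determined the security levels at which one can decide, for general networks and functions, whether the secure computing capacity is positive. At level one, positivity is an independence condition on the isolating edges. At every higher level, it is undecidable on a fixed network, even for Boolean target functions and a linear security function. On that network, no algorithm distinguishes capacity zero from the full non-secure capacity.

Effective capacity theorems for $r\geq2$ must therefore restrict the functions or the network. Our reduction does not cover linear target functions, source security or target-function security. We have also not tried to minimize the network. It would be interesting to find the least number of sources for which positivity is undecidable, and to identify classes of networks on which a condition like that of Theorem~\ref{thm:one} holds at higher security levels.

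\end{document}
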